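# When Can Carrots Replace Sticks? A Network Dichotomy for Subsidies in Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a designer with unlimited money achieve through rewards what can be achieved through penalties? We answer this question for non-atomic routing with fixed demands, edge-based incentives, and users who differ in price sensitivity. Call a network *balanced* if it has positive edge weights under which any two routes with the same origin and destination weigh the same. On a balanced network, subsidies reproduce every toll and come arbitrarily close to optimal routing, even for an unknown population. On every other network, and for any amount of heterogeneity, the loss is unbounded in the worst case over latencies, demands and populations. This holds even if the designer knows the population, has no budget, and selects the equilibrium. For polynomial latencies of degree at most $p$, and ratio $q<1$ between the smallest and largest sensitivity, the price of anarchy of the best subsidy on each unbalanced network is $\Theta(\hat p/\ln \hat p)$ for $\hat p=(1-q)p\ge 3$. The constant in the lower bound depends on the network. Balance can be tested in polynomial time. We also determine the worst case over all networks, to within an additive $q$, for every class of continuous non-decreasing latencies that contains the constants.

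## I. Introduction

When travelers choose their own routes, the resulting traffic can be far from optimal. The *price of anarchy* measures this loss as the worst-case ratio of equilibrium delay to optimal delay. For polynomial latencies of degree $p$, it grows like $p/\ln p$ [3].

Tolls remove this loss on every network, even when users disagree about the value of money. If the population is known, suitable tolls make an optimal flow an equilibrium [4]–[7]. If it is unknown, large flow-varying tolls come arbitrarily close to the optimum [8].

Less is known about subsidies. Maillé and Stier-Moses [9] studied rebates for homogeneous users. Ferguson, Brown and Marden [1] showed that, for homogeneous users, subsidies perform at least as well as equally bounded tolls. They also found that subsidies degrade faster under unknown heterogeneity. In [2], they proved that with heterogeneous users no *network-agnostic* subsidy mechanism has price of anarchy exactly one.

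In those negative results, the designer lacks information. They leave open whether a well-informed and well-funded designer can do without tolls, that is, whether the theorems of [4]–[8] have counterparts for subsidies. We settle this question network by network. The results are as follows.

**Theorem 1:** With heterogeneous users, there are exactly two kinds of network. On *balanced* networks, unlimited subsidies are as effective and as robust as tolls. On each remaining network, no subsidy has a bounded worst-case guarantee, even with full information. For fixed heterogeneity and polynomial latencies, the best guarantee there grows like $p/\ln p$, the same order as with no incentives.

**Theorem 2:** For any latency class containing the constants, a modified Pigou bound gives the best guarantee of subsidies over all networks, up to an additive error below one.

**Proposition 3:** We evaluate this bound for polynomial latencies.

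**Proposition 4:** We describe the balanced networks in two standard settings, and show that balance can be tested in polynomial time in general.

Several tools come from earlier work. Minimal flows are central to the toll theorem of Fleischer, Jain and Mahdian [5]. The upper bounds use the variational inequality method of [3], [12], and the expression in Proposition 3 also arises for restricted tolls [10] and for altruistic users [11]. The positive half of Theorem 1 extends the familiar device of shifting prices by node potentials. The main new step is its converse, which turns any failure of balance into a routing problem that no subsidy can repair.

## II. Preliminaries

### A. System Model

A *network* $\mathcal N$ consists of a finite directed graph $(V,E)$, possibly with parallel edges, and distinct origin-destination (OD) pairs $(o_i,d_i)$, $i=1,\dots,k$, with $o_i\ne d_i$. The *routes* $\mathcal P_i\neq\emptyset$ of pair $i$ are the simple paths from $o_i$ to $d_i$. We treat routes as edge sets, and note that

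$$\text{no route in }\mathcal P_i\text{ contains another route in }\mathcal P_i. \tag{1}$$

We write $\chi_P$ for the indicator vector of an edge set $P$, and $w(P)=\sum_{e\in P}w_e$ for $w\in\mathbb R^E$.

A *flow* $f$ places mass $f_P\ge0$ on each route. Its *loads* are $f_e=\sum_{P\ni e}f_P$, and its *demands* are $\sum_{P\in\mathcal P_i}f_P$.

A *routing problem* $G$ on $\mathcal N$ specifies demands $r_i\ge0$ and continuous, non-negative, non-decreasing latencies $\ell_e$. Let $r=\sum_i r_i$. A flow with demands $r_i$ is *feasible*, and its total latency is

$$\mathcal L(f)=\sum_{e\in E}f_e\,\ell_e(f_e).$$

The minimum over feasible flows is $\mathcal L^{\rm opt}(G)$, and we consider only problems in which it is positive.

Let $\mathcal G_{\mathcal N}$ be the family of all routing problems on $\mathcal N$. Let $\mathcal G^p_{\mathcal N}$ be the subfamily whose latencies are polynomials of degree at most $p$ with non-negative coefficients.

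### B. Incentives & Heterogeneity

The users of pair $i$ form an interval of length $r_i$. A *population* $s$ measurably assigns each user $x$ a sensitivity $s_x\in[S_L,S_U]$, where $0<S_L<S_U$. We write $\mathcal S$ for the set of populations, and

$$q=S_L/S_U\in(0,1).$$

An *incentive* $\tau$ gives each edge a continuous function $\tau_e:[0,r]\to\mathbb R$, the same for all users. It is a *toll* if every $\tau_e\ge0$ and a *subsidy* if every $\tau_e\le0$. Its size is not restricted. On route $P$, user $x$ has cost

$$J_x(P,f)=\sum_{e\in P}\big(\ell_e(f_e)+s_x\tau_e(f_e)\big).$$

A *Nash flow* arises from a measurable choice of routes $P_x$ in which every user minimizes this cost. Nash flows exist [14].

### C. Performance Metrics

Let $\mathrm{NF}(G,s,\tau)$ be the set of Nash flows. For a family $\mathcal G$ of routing problems, define

$$\overline{\rm PoA}(\mathcal G,\mathcal S)=\sup_{G\in\mathcal G}\ \inf_{\tau\le0}\ \sup_{s\in\mathcal S}\ \sup_{f\in \mathrm{NF}(G,s,\tau)}\frac{\mathcal L(f)}{\mathcal L^{\rm opt}(G)},$$

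$$\underline{\rm PoA}(\mathcal G,\mathcal S)=\sup_{G\in\mathcal G}\ \sup_{s\in\mathcal S}\ \inf_{\tau\le0}\ \inf_{f\in \mathrm{NF}(G,s,\tau)}\frac{\mathcal L(f)}{\mathcal L^{\rm opt}(G)}.$$

The first is the guarantee of a designer who knows the routing problem and the sensitivity bounds, but faces the worst population and the worst equilibrium. The second is the guarantee of a designer who also knows the population and picks the equilibrium. Clearly $1\le\underline{\rm PoA}\le\overline{\rm PoA}$. We prove lower bounds for the smaller quantity and upper bounds for the larger, so every result applies to both designers.

### D. Summary of Contributions

We address two questions.

1. On which networks can subsidies replace tolls?
2. Where they cannot, how much is lost, and how much do information and money help?

Theorem 1 and Proposition 4 answer the first. Theorem 1 also gives the order of the loss on each network for polynomial latencies. Theorem 2 and Proposition 3 answer the second question in the worst case over networks.

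## III. General Results

### A. A Dichotomy for Networks

**Definition 1.** A network is *balanced* if there are weights $w_e>0$, $e\in E$, such that $w(P)=w(Q)$ for every $i$ and all $P,Q\in\mathcal P_i$.

Balance depends only on the graph and the OD pairs. It does not involve latencies, demands or users.

**Theorem 1.** *Let $\mathcal N$ be a network.*

*(i) Suppose $\mathcal N$ is balanced. In every routing problem on $\mathcal N$ and for every toll, some subsidy has the same Nash flows as that toll for all populations. Moreover,*

$$\overline{\rm PoA}(\mathcal G_{\mathcal N},\mathcal S)=1.$$

*(ii) Suppose $\mathcal N$ is not balanced. There is $c>0$, depending only on $\mathcal N$, such that whenever $\hat p:=(1-q)p\ge3$,*

$$c\,\frac{\hat p}{\ln\hat p}\ \le\ \underline{\rm PoA}(\mathcal G^p_{\mathcal N},\mathcal S)\ \le\ \overline{\rm PoA}(\mathcal G^p_{\mathcal N},\mathcal S)\ \le\ 3\,\frac{\hat p}{\ln\hat p}. \tag{2}$$

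*In particular, $\underline{\rm PoA}(\mathcal G_{\mathcal N},\mathcal S)=\infty$ for every $q<1$.*

We discuss the theorem before proving it. Over all latencies, the guarantee of subsidies on a given network is either $1$ or $\infty$, and the amount of heterogeneity plays no part in deciding which. In case (i), the value $1$ is an infimum, and approaching it may require payments that exceed users' time costs. In case (ii), the best subsidy has, up to constants, only the effect of lowering the degree from $p$ to $(1-q)p$.

Heterogeneity is essential. For homogeneous users and polynomial latencies, subsidies induce optimal routing on every network [1]. Yet in the instances that prove (ii), all users but a fraction tending to zero as $p\to\infty$ have the same sensitivity.

A small example shows the source of the failure.

**Example 1.** *Two destinations joined by a two-way street.* Take OD pairs $(o,d_1)$ and $(o,d_2)$, and edges

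$$e_1=(o,d_1),\quad e_2=(o,d_2),\quad e_3=(d_2,d_1),\quad e_4=(d_1,d_2).$$

Balance would require $w_1=w_2+w_3$ and $w_2=w_1+w_4$, which positive weights cannot satisfy.

Fix a latency $\ell$, a mass $t$ with $t\ell(t)>0$, and a constant $A>\ell(t)/(1-q)$. Give $e_1$ latency $A$, give $e_3$ latency $\ell$, and give $e_2$ and $e_4$ latency zero. A mass $t$ of users with sensitivity $S_L$ travels to $d_1$, and a mass $t$ with sensitivity $S_U$ travels to $d_2$.

We claim that every Nash flow $f$, under every subsidy, satisfies

$$\mathcal L(f)\ge t\ell(t). \tag{3}$$

Let $\sigma_j\ge0$ be the payment on $e_j$ at $f$. If all users bound for $d_2$ take $e_1e_4$, then $\mathcal L(f)\ge tA$ and (3) holds. Otherwise some of them take $e_2$, which requires $\sigma_1-\sigma_2\le A/S_U$. For a user bound for $d_1$, the cost of $e_1$ then exceeds the cost of $e_2e_3$ by

$$A-\ell(f_{e_3})-S_L(\sigma_1-\sigma_2-\sigma_3)\ \ge\ (1-q)A-\ell(t)\ >\ 0.$$

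All of these users therefore take $e_3$, and (3) follows.

Thus any payment that would draw the intended users onto the bypass $e_1$ first draws the wrong users onto it. The proof below finds such a conflict in every unbalanced network.

*Proof of Theorem 1:* The upper bounds in this paper rest on the following lemma.

**Lemma 1.** *Let $f$ be a Nash flow under an incentive $\tau$, and let $g$ be a feasible flow. Then*

$$\sum_e\tau_e(f_e)(f_e-g_e)\le\frac1{S_L}\sum_e g_e\,\ell_e(f_e). \tag{4}$$

*If $\tau$ is a subsidy, then also*

$$\sum_e\big(\ell_e(f_e)+S_U\tau_e(f_e)\big)f_e\le\sum_e\big(\ell_e(f_e)+S_L\tau_e(f_e)\big)g_e. \tag{5}$$

This lemma and the two that follow are proved in the appendix.

**Part (i).** Let $w$ be as in Definition 1, and let $\tau$ be a toll. Each $\tau_e$ is bounded, so $\tau_e-aw_e$ defines a subsidy for large enough $a$. This shift lowers a user's cost by the same amount on all of that user's routes. Hence it preserves the Nash flows of every population.

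Now let $g$ be an optimal flow, and take the toll $\tau_e(t)=\kappa\,(t-g_e)_+$ with $\kappa>0$, where $(\cdot)_+$ is the positive part. By (4), every Nash flow of every population satisfies

$$\kappa\sum_e(f_e-g_e)_+^2\le C:=\frac1{S_L}\sum_eg_e\,\ell_e(r).$$

So $f_e\le g_e+\sqrt{C/\kappa}$ on every edge. Since latencies are continuous and non-decreasing, $\mathcal L(f)\to\mathcal L(g)$ as $\kappa\to\infty$, uniformly over populations and Nash flows. Shifting these tolls to subsidies proves (i).

**Part (ii).** The upper bound in (2) follows from Theorem 2 and Proposition 3, whose proofs do not use this theorem. We prove the lower bound in four steps.

*Step 1: The obstruction.* Suppose we are given a route $R\in\mathcal P_1$ and a flow $h$. We will use a reference state in which users of sensitivity $S_U$ follow $h$ and a large mass of users of sensitivity $S_L$ follows $R$.

Departures from this state are described by a *configuration* $(y,z)$. Here $y$ is a flow with the same demands as $h$, and $z=(z_P)\ge0$ is indexed by $\mathcal P_1\setminus\{R\}$. The flow $y$ replaces $h$, and mass $z_P$ moves from $R$ to $P$. The loads then change by

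$$\Delta_e(y,z)=y_e-h_e+\sum_Pz_P\big(\chi_P(e)-\chi_R(e)\big).$$

Write $|z|=\sum_Pz_P$. For $b\in\mathbb R^E$, let

$$\Pi(b)=\{(y,z):\Delta(y,z)\le b\}.$$

This set is closed and convex. It is also bounded: by (1), each $P\ne R$ has an edge $e\notin R$, and then $z_P\le h_e+b_e$.

**Lemma 2.** *Suppose $\mathcal N$ is not balanced. After renumbering the OD pairs, there are a route $R\in\mathcal P_1$, a flow $h$, a vector $b\le0$ that vanishes outside $R$, and a set $Y\subseteq E\setminus R$ such that:*

*(a) $\Pi(b)$ is non-empty, and $z\ne0$ at each of its points;*

*(b) $\Delta_e=0$ throughout $\Pi(b)$ for every $e\in Y$;*

*(c) every route in $\mathcal P_1\setminus\{R\}$ contains an edge of $Y$.*

Polynomial latencies can enforce the constraints $\Delta\le b$ only approximately, and an unlimited subsidy could magnify a small error. The next lemma removes the error. Let $\mathbf 1$ be the all-ones vector.

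**Lemma 3.** *With $R,h,b$ as in Lemma 2, there is $\varepsilon\in(0,1]$ with the following property. For every $(y,z)\in\Pi(b+\varepsilon\mathbf 1)$, there is $(y^\circ,z^\circ)\in\Pi(b)$ such that:*

*(a) every coordinate that is positive in $(y^\circ,z^\circ)$ is positive in $(y,z)$;*

*(b) $\Delta_e(y^\circ,z^\circ)=0$ for every $e\notin R$ with $\Delta_e(y,z)\ge0$.*

Fix these objects and let $m=|E|$. Let $\eta$ be the minimum of $|z|$ on $\Pi(b)$, which is positive by Lemma 2(a). Choose $B\ge1$ that bounds every $h_e$, and that bounds $|z|$ and every $|\Delta_e|$ on $\Pi(\mathbf 1)$. Then $|b_e|\le B$ and $\eta\le B$. All of these constants depend only on $\mathcal N$.

Set

$$M=\frac{\varepsilon p}{4\ln\hat p},\qquad \delta=\frac{\eta\varepsilon}{16B}.$$

Since $p\ge\hat p\ge\hat p/\ln\hat p$, there is a constant $K>0$, depending only on $\mathcal N$, such that $\hat p/\ln\hat p\ge K$ implies

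$$M\ge2B,\qquad (1+\varepsilon/B)^p\ge p^2,\qquad \delta\,\frac{\hat p}{\ln\hat p}\ge\frac m2. \tag{6}$$

If $\hat p/\ln\hat p<K$, the lower bound in (2) is trivial for any $c\le1/K$. We therefore assume (6).

*Step 2: The routing problem.* The users of sensitivity $S_U$ have the demands of $h$. In addition, pair $1$ has a mass $M$ of users of sensitivity $S_L$. Define target loads

$$u_e=h_e+M\chi_R(e)+b_e.$$

Then $M/2\le u_e\le2M$ on $R$, and $u_e=h_e\le B$ outside $R$. The latencies are

$$\ell_e(t)=\begin{cases}\chi_Y(e)+\dfrac1M\Big(\dfrac t{u_e}\Big)^p,&u_e>0,\\[2mm] \hat p/\varepsilon,&u_e=0.\end{cases}$$

Every edge of $Y$ has latency at least $1$. Every loaded edge has positive latency, so this problem $G$ belongs to $\mathcal G^p_{\mathcal N}$.

Any choice of routes by the users determines a configuration: $y$ is the flow of the $S_U$-users, and $z$ is the flow of the $S_L$-users who are not on $R$. The loads satisfy

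$$f_e-u_e=\Delta_e(y,z)-b_e. \tag{7}$$

A point of $\Pi(b)$ has $|z|\le B\le M$, so it describes a feasible flow with loads at most $u_e$. In that flow, an edge of $R$ contributes at most $u_e/M\le2$ to the total latency. Any other edge contributes at most $B(1+1/M)\le2B$. Hence

$$\mathcal L^{\rm opt}(G)\le2Bm. \tag{8}$$

Now let $\tau$ be any subsidy, let $f$ be any Nash flow, and let $(y,z)$ be its configuration. We will show that

$$\mathcal L(f)\ge\delta\,\frac{\hat p}{\ln\hat p}. \tag{9}$$

*Step 3: Flows that exceed a target.* Suppose $f_e>u_e+\varepsilon$ for some edge $e$. There are three cases.

- If $e\in R$, the bound $\ln(1+a)\ge a/2$ for $a\in[0,1]$ gives
$$f_e\ell_e(f_e)\ge\tfrac12\Big(1+\frac{\varepsilon}{2M}\Big)^p\ge\tfrac12\exp\Big(\frac{\varepsilon p}{4M}\Big)=\frac{\hat p}2.$$
- If $e\notin R$ and $u_e>0$, then $M\le\varepsilon p$ and (6) give
$$f_e\ell_e(f_e)\ge\frac\varepsilon M\Big(1+\frac\varepsilon B\Big)^p\ge p\ge\hat p.$$
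- If $u_e=0$, then $f_e\ell_e(f_e)\ge\hat p$.

Since $\delta\le1/16$, inequality (9) holds in each case.

*Step 4: All other flows.* In the remaining case, (7) gives $(y,z)\in\Pi(b+\varepsilon\mathbf 1)\subseteq\Pi(\mathbf 1)$. Write $\lambda_e=\ell_e(f_e)$ and $\sigma_e=-\tau_e(f_e)\ge0$. Since $|z|\le B\le M/2$, a mass of at least $M/2$ uses $R$. Therefore

$$\lambda(R)\le2\mathcal L(f)/M. \tag{10}$$

Take $(y^\circ,z^\circ)$ from Lemma 3, and put $\Delta^\circ=\Delta(y^\circ,z^\circ)\le b\le0$. By Lemma 3(a), every route used by $y^\circ$ is a best response to $f$ for sensitivity $S_U$. Since $h$ has the same demands as $y^\circ$,

$$\sum_e\Big(\frac{\lambda_e}{S_U}-\sigma_e\Big)(y^\circ_e-h_e)\le0.$$

Similarly, every route with $z^\circ_P>0$ is at least as good as $R$ for sensitivity $S_L$, so

$$\sum_Pz^\circ_P\sum_e\Big(\frac{\lambda_e}{S_L}-\sigma_e\Big)\big(\chi_P(e)-\chi_R(e)\big)\le0.$$

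Adding these inequalities and multiplying by $S_L$ gives

$$q\sum_e\lambda_e\Delta^\circ_e+(1-q)\sum_Pz^\circ_P\big(\lambda(P)-\lambda(R)\big)\ \le\ S_L\sum_e\sigma_e\Delta^\circ_e\ \le\ 0.$$

The last inequality is the only place where the lower bound uses the sign of the incentive, and it holds however large the payments are. Rearranging,

$$(1-q)\sum_Pz^\circ_P\lambda(P)\le(1-q)|z^\circ|\,\lambda(R)+q\sum_e\lambda_e|\Delta^\circ_e|. \tag{11}$$

By Lemma 2(c), $\lambda(P)\ge1$ for every $P\in\mathcal P_1\setminus\{R\}$. So the left side of (11) is at least $(1-q)\eta$.

For the right side, consider an edge $e\notin R$ with $\Delta^\circ_e\ne0$. Lemma 2(b) gives $e\notin Y$, and Lemma 3(b) with (7) gives $f_e<u_e$. Thus $u_e>0$ and $\lambda_e\le1/M$. The right side of (11) is therefore at most $B\lambda(R)+Bm/M$. With (10), we obtain

$$(1-q)\eta\le\frac BM\big(2\mathcal L(f)+m\big).$$

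It follows that

$$\mathcal L(f)\ge\frac{(1-q)\eta M}{2B}-\frac m2=2\delta\,\frac{\hat p}{\ln\hat p}-\frac m2,$$

and (6) yields (9).

Together, (8) and (9) prove the lower bound in (2) with $c=\min\{1/K,\ \delta/(2Bm)\}$. Letting $p\to\infty$ gives the last statement of the theorem. ∎

The proof uses no property of routes other than (1). Theorem 1 therefore holds for all non-atomic congestion games with finitely many resources and populations in which strategies are non-empty and no strategy contains another of the same population. For example, games whose strategies are matroid bases are balanced by unit weights.

### B. The Value of Information and Budget

We now let the network vary. Let $\Lambda$ be a class of latency functions that contains all non-negative constants. Let $\mathcal G(\Lambda)$ be the family of routing problems, on all networks, with latencies in $\Lambda$.

**Definition 2.** The *subsidized Pigou bound* of $\Lambda$ is

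$$\alpha_q(\Lambda)=\sup\left\{\frac{t\ell(t)}{v\ell(v)+\dfrac{(t-v)\,\ell(t)}{1-q}}\ :\ \ell\in\Lambda,\ 0\le v\le t,\ t\ell(t)>0\right\}.$$

Setting $q=0$ gives the usual Pigou bound, which is the price of anarchy without incentives [3], [12].

**Theorem 2.** *For every such class $\Lambda$ and every $q\in(0,1)$,*

$$\alpha_q(\Lambda)\le\underline{\rm PoA}(\mathcal G(\Lambda),\mathcal S)\le\overline{\rm PoA}(\mathcal G(\Lambda),\mathcal S)\le\alpha_q(\Lambda)+q.$$

*The lower bound holds on the three-node network of Example 1. When the upper bound is finite, it is guaranteed by subsidies with $|\tau_e|\le\ell_e/S_U$.*

The subsidies in the upper bound depend only on the latencies, the optimal loads, the sensitivity bounds and $\alpha_q(\Lambda)$. They never pay a user more than the value of the time spent. So knowledge of the population, an unlimited budget and the choice of equilibrium together improve the worst-case ratio by at most $q$.

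*Proof of Theorem 2:* For the lower bound, take $\ell\in\Lambda$ and $0\le v\le t$ with $t\ell(t)>0$, and consider Example 1. Route all users bound for $d_2$ on $e_2$. Of those bound for $d_1$, route mass $v$ on $e_2e_3$ and the rest on $e_1$. This shows that $\mathcal L^{\rm opt}\le v\ell(v)+(t-v)A$. Combine this with (3), let $A$ decrease to $\ell(t)/(1-q)$, and take the supremum over $\ell,t,v$.

For the upper bound, assume $\alpha=\alpha_q(\Lambda)$ is finite. Since $\alpha\ge1$, the number $\mu=\alpha/(1-q)$ exceeds $1$. Let $g$ be an optimal flow.

If $g_e>0$, let $\theta_e(t)$ equal $1/\mu$ for $t\le qg_e$, equal $1$ for $t\ge g_e$, and be linear in between. If $g_e=0$, let $\theta_e\equiv1$. Offer the subsidy

$$\tau_e(t)=-\big(1-\theta_e(t)\big)\,\ell_e(t)/S_U.$$

For any Nash flow $f$ of any population, multiplying (5) by $\mu$ gives

$$\sum_e\ell_e(f_e)\Big[\mu\theta_e(f_e)(f_e-qg_e)-\alpha g_e\Big]\le0. \tag{12}$$

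We claim that, for every edge $e$ and every $t\ge0$,

$$t\ell_e(t)-(\alpha+q)g_e\ell_e(g_e)\le\ell_e(t)\Big[\mu\theta_e(t)(t-qg_e)-\alpha g_e\Big]. \tag{13}$$

If $t\ge g_e$, the right side equals $\mu(t-g_e)\ell_e(t)$. Definition 2 gives $t\ell_e(t)\le\alpha g_e\ell_e(g_e)+\mu(t-g_e)\ell_e(t)$, which implies (13).

If $t<g_e$, then $\ell_e(g_e)\ge\ell_e(t)$, so the left side is at most $\ell_e(t)[(t-qg_e)-\alpha g_e]$. We have $\mu\theta_e(t)=1$ when $t\le qg_e$, and $\mu\theta_e(t)\ge1$ otherwise. Hence $t-qg_e\le\mu\theta_e(t)(t-qg_e)$, and (13) follows again.

Summing (13) at $t=f_e$ and applying (12) gives $\mathcal L(f)\le(\alpha+q)\mathcal L(g)$. ∎

## IV. Polynomial Latencies and Balanced Networks

### A. Subsidies in Polynomial Congestion Games

Let $\Lambda^p$ be the class of polynomials of degree at most $p\ge1$ with non-negative coefficients.

**Proposition 3.** *If $(1-q)(p+1)\le1$, then $\alpha_q(\Lambda^p)=1$. Otherwise,*

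$$\alpha_q(\Lambda^p)=\frac{1-q}{1-\frac p{p+1}\big((1-q)(p+1)\big)^{-1/p}}. \tag{14}$$

*If $\hat p=(1-q)p\ge3$, then $\alpha_q(\Lambda^p)+q\le3\hat p/\ln\hat p$. As $\hat p\to\infty$, both $\underline{\rm PoA}(\mathcal G(\Lambda^p),\mathcal S)$ and $\overline{\rm PoA}(\mathcal G(\Lambda^p),\mathcal S)$ equal $(1+o(1))\,\hat p/\ln\hat p$.*

For fixed $q$ and large $p$, the best subsidies thus remove asymptotically the fraction $S_L/S_U$ of the price of anarchy. The loss is also visible at low degree. For quartic latencies and $S_U=2S_L$, the value of (14) exceeds $1.37$, while tolls guarantee ratios arbitrarily close to $1$.

*Proof.* For $\ell\in\Lambda^p$ and $v=\xi t$ with $\xi\in[0,1]$, we have $\ell(v)\ge\xi^p\ell(t)$, with equality for $\ell(t)=t^p$. Therefore

$$\frac1{\alpha_q(\Lambda^p)}=\min_{0\le\xi\le1}\Big(\xi^{p+1}+\frac{1-\xi}{1-q}\Big).$$

The function being minimized is convex. Its minimizer is $1$ if $(1-q)(p+1)\le1$, and is $\xi_*=((1-q)(p+1))^{-1/p}$ otherwise. This gives the stated values. We can rewrite (14) as

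$$\alpha_q(\Lambda^p)=\frac{\hat p}{p(1-\xi_*)+\frac p{p+1}\xi_*}. \tag{15}$$

Let $\hat p\ge3$. Then $\xi_*\le\exp(-(\ln\hat p)/p)$ and $0<(\ln\hat p)/p\le1$. Since $1-e^{-a}\ge a/2$ on $[0,1]$, we get $p(1-\xi_*)\ge\frac12\ln\hat p$. Hence $\alpha_q(\Lambda^p)\le2\hat p/\ln\hat p$, and the stated bound follows from $q<1\le\hat p/\ln\hat p$.

Finally, $\hat p\le(1-q)(p+1)\le\hat p+1$ and $p\ge\hat p$. So $p(1-\xi_*)=(1+o(1))\ln\hat p$ as $\hat p\to\infty$. Equation (15) and Theorem 2 give the last claim. ∎

### B. Recognizing Balanced Networks

Definition 1 can involve exponentially many routes. It nevertheless has simple forms in standard settings, and it can always be tested efficiently.

**Proposition 4.**

*(a) If the union of all routes has no directed cycle, the network is balanced. If all OD pairs share one origin, the converse also holds.*

*(b) Take a connected simple undirected graph, replace each edge by two opposite edges, and let every ordered pair of distinct vertices be an OD pair. This network is balanced if and only if the graph is a tree.*

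*(c) Whether a network is balanced can be decided in polynomial time.*

By (a) and Theorem 1, subsidies can replace tolls in a single-origin network exactly when its routes form an acyclic graph. By (b), on two-way streets with trips allowed between all locations, they can do so only if no user has a choice of route.

*Proof.* (a) Let $\pi$ be a topological numbering of the union of the routes. Give each edge $(a,a')$ of this union the weight $\pi(a')-\pi(a)>0$, and give the other edges weight $1$. Every route of pair $i$ then weighs $\pi(d_i)-\pi(o_i)$.

Conversely, suppose $w$ balances a network with common origin $o$. Every route is then a shortest path under $w$. The distance from $o$ strictly increases along each edge of each route, so these edges contain no directed cycle.

(b) In a tree, each pair has one route. Otherwise, take a cycle of the undirected graph and any positive weights. Among the directed edges of this cycle, in both orientations, let $(a,a')$ be a lightest one. The route from $a$ to $a'$ around the other side of the cycle has at least two edges, so it is strictly heavier.

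(c) We use a theorem of Chen, Wein and Zhang [13, Theorem 1.1]. Given two vertices of a directed graph with positive edge weights, their polynomial-time algorithm finds a simple path between them that is not a shortest path, or reports that none exists. Parallel edges can be subdivided before it is applied.

Maintain a list of equations of the form $w(P)=w(Q)$, initially empty, and repeat the following steps.

1. Use linear programming to find $w\ge\mathbf 1$ satisfying the list. If there is none, the network is not balanced.
2. Run the algorithm of [13] with weights $w$ for every OD pair. If every route is shortest, the network is balanced.
3. Otherwise, let $P$ be a route that is not shortest and $Q$ a shortest route of the same pair. Add $w(P)=w(Q)$ to the list.

The current $w$ satisfies the earlier homogeneous equations and violates the new one. Each new equation is therefore linearly independent of the earlier ones, so at most $|E|$ are added. Their coefficients lie in $\{-1,0,1\}$, so $w$ can be chosen with polynomial bit length in every round. ∎

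## V. Conclusion

For heterogeneous users with fixed demands, balance decides whether edge subsidies can replace tolls. On balanced networks, subsidies inherit the performance and robustness of tolls. On every other network, their worst-case loss is unbounded, and neither information nor money prevents it.

Two quantitative questions remain open. We have not determined whether the constant $c$ in Theorem 1 can be made independent of the network. We have also not closed the additive gap of $q$ in Theorem 2, which matters most when the price of anarchy is near one.

## Appendix

*Proof of Lemma 1:* Write $\lambda_e=\ell_e(f_e)$, and abbreviate $\tau_e(f_e)$ to $\tau_e$. Split each interval of users into subintervals so as to assign routes $Q_x$ whose aggregate flow is $g$. The equilibrium condition gives

$$\lambda(P_x)+s_x\tau(P_x)\le\lambda(Q_x)+s_x\tau(Q_x).$$

Dividing by $s_x$ and using $\lambda\ge0$ yields $\tau(P_x)-\tau(Q_x)\le\lambda(Q_x)/S_L$. Integrating over users gives (4).

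If $\tau\le0$, the equilibrium condition also implies $\lambda(P_x)+S_U\tau(P_x)\le\lambda(Q_x)+S_L\tau(Q_x)$. Integrating gives (5). ∎

*Proof of Lemma 2:* Say that a flow $f$ *undercuts* a flow $g$ if they have the same demands and $f_e\le g_e$ on every edge, with strict inequality on some edge.

We first show that some flow can be undercut. Let $D\subseteq\mathbb R^E$ be spanned by the vectors $\chi_Q-\chi_P$, where $P$ and $Q$ are routes of the same pair. Since $\mathcal N$ is not balanced, $D^\perp$ contains no strictly positive vector. By Stiemke's theorem of the alternative, $D$ then contains a non-zero vector $d\ge0$.

Write $d=\sum_ja_j(\chi_{Q_j}-\chi_{P_j})$, exchanging $P_j$ and $Q_j$ where needed so that all $a_j>0$. The flow that places mass $a_j$ on each $P_j$ undercuts the flow that places mass $a_j$ on each $Q_j$.

Among all flows that can be undercut, with any demands, choose a flow $g$ that uses the fewest routes. Let $f$ undercut $g$, and let $e_0$ be an edge with $f_{e_0}<g_{e_0}$. Choose a route $R\ni e_0$ with $g_R>0$, and renumber the pairs so that $R\in\mathcal P_1$. Let $h$ be $g$ with its mass on $R$ deleted. Since $h$ uses fewer routes than $g$, no flow undercuts $h$.

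Define

$$\varphi(y,z)=\sum_{e\in R}\Delta_e(y,z).$$

We claim that $\varphi$ takes a negative value on $\Pi(0)$. Let $\gamma=g_R/\sum_{P\in\mathcal P_1}g_P$. Set $z_P=\gamma f_P$ for $P\in\mathcal P_1\setminus\{R\}$. Set $y_P=(1-\gamma)f_P$ for $P\in\mathcal P_1$, and $y_P=f_P$ for the routes of other pairs. Then $y$ has the demands of $h$, and

$$\Delta_e(y,z)=f_e-h_e-g_R\chi_R(e)=f_e-g_e\le0.$$

The inequality is strict at $e_0\in R$, which proves the claim.

Let $(y^*,z^*)$ minimize $\varphi$ on the compact set $\Pi(0)$. Put $b_e=\Delta_e(y^*,z^*)$ for $e\in R$, and $b_e=0$ otherwise. Then $(y^*,z^*)\in\Pi(b)\subseteq\Pi(0)$. Every point of $\Pi(b)$ has $\varphi\le\sum_{e\in R}b_e=\varphi(y^*,z^*)$, so it also minimizes $\varphi$ on $\Pi(0)$.

If a point $(y,z)\in\Pi(b)$ had $z=0$, then $\Delta\le0$ and $\varphi<0$ would mean that $y$ undercuts $h$. This is impossible, which proves (a).

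Let $Y$ be the set of edges $e\notin R$ for which $\Delta_e$ vanishes throughout $\Pi(b)$. Then (b) holds by definition.

For each $e\notin R\cup Y$, some point of $\Pi(b)$ has $\Delta_e<0$. Averaging these points together with $(y^*,z^*)$ gives a single point of $\Pi(b)$ at which $\Delta_e<0$ for all $e\notin R\cup Y$.

Suppose a route $P\in\mathcal P_1\setminus\{R\}$ avoided $Y$. Starting from the averaged point, increase $z_P$ by a small amount $a>0$. This raises $\Delta_e$ only on $P\setminus R$, where it is negative, so the new point lies in $\Pi(0)$. It lowers $\varphi$ by $a\,|R\setminus P|$, which is positive by (1). This contradicts the minimality of $\varphi$ and proves (c). ∎

*Proof of Lemma 3:* Suppose no such $\varepsilon$ exists. Then for each $n\ge1$ there is a point $(y^n,z^n)\in\Pi(b+\frac1n\mathbf 1)$ for which no suitable $(y^\circ,z^\circ)$ exists. These points lie in the compact set $\Pi(\mathbf 1)$.

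There are finitely many routes and edges. We may therefore pass to a convergent subsequence along which both the set of positive coordinates and the set

$$T=\{e\notin R:\Delta_e(y^n,z^n)\ge0\}$$

are constant.

The limit $(y^\circ,z^\circ)$ lies in $\Pi(b)$. Every coordinate that is zero along the subsequence is zero in the limit. For $e\in T$, we have $0\le\Delta_e(y^\circ,z^\circ)\le b_e=0$. So $(y^\circ,z^\circ)$ satisfies (a) and (b) for every point of the subsequence, a contradiction. ∎
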